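# Shrinking projection methods for non-monotone equilibrium problems on product sets with a weighted dual solution

Claude

*Autonomous unpublished manuscript*

**Abstract** Projection methods for non-monotone equilibrium problems usually assume that the dual (Minty) problem has a solution. We weaken this hypothesis for problems whose feasible set and equilibrium function split into finitely many blocks; the unstructured problem is the case of one block. The dual inequality is required only after the blocks have been multiplied by positive weights. These weights are unknown and may vary arbitrarily from point to point, provided that their ratios are bounded on bounded sets. Under convexity in the second argument and norm-continuity conditions, an extragradient method with branching converges strongly to a solution in any real Hilbert space. If the ratios may be unbounded, no deterministic method converges on all problems, even in the plane. For convex Nash games with bounded strategy sets and bounded subgradients, a variant using best responses needs no branching when the weights are constant, or when there are two players and a bound on the ratios is known. It finds an $\varepsilon$-equilibrium in $O(\varepsilon^{-2})$ iterations, without smoothness or continuity in the rivals' strategies. No deterministic method with the same information has a dimension-free bound of better order.

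**Keywords** Non-monotone equilibrium problems · Weighted Minty condition · Shrinking projection methods · Strong convergence · Nash games

## 1 Introduction

Consider a real Hilbert space $\mathcal H$, a nonempty closed convex set $C\subset\mathcal H$, and a function $f:C\times\mathcal H\to\mathbb R$ that vanishes on the diagonal. The equilibrium problem $EP(f,C)$ [4] asks for a point $x^*\in C$ satisfying

$$f(x^*,y)\ge 0\quad\forall y\in C. \tag{1.1}$$

Its dual, or Minty, problem asks for a point $x^*\in C$ satisfying

$$f(y,x^*)\le 0\quad\forall y\in C. \tag{1.2}$$

We write $S_E$ and $S_D$ for the two solution sets.

Ye and He [21] showed that, for finite-dimensional variational inequalities, the condition $S_D\ne\emptyset$ can replace monotonicity if all separating half-spaces are kept. Strodiot, Vuong and Nguyen [19, Theorem 5.1] extended this to equilibrium problems in Hilbert spaces. They assume that $S_D\neq\emptyset$, that $f(x,\cdot)$ is convex and continuous, and that $f$ is jointly weakly continuous. They obtain one weakly and one strongly convergent algorithm. Related methods appear in [5, 9, 11], and quasiconvex functions $f(x,\cdot)$ are treated in [22]. Recently, Dinh, Thanh, Tuyen and Chen [12] proved strong convergence without joint weak continuity. As far as we know, this whole line of work retains the hypothesis $S_D\ne\emptyset$.

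That hypothesis is the one we weaken. Games and complementarity problems, among others, have the form

$$\mathcal H=\mathcal H_1\times\dots\times\mathcal H_m,\qquad C=C_1\times\dots\times C_m,\qquad f(x,y)=\sum_{i=1}^m f_i(x,y_i). \tag{1.3}$$

Every equilibrium problem has this form with $m=1$. Multiplying each $f_i(x,\cdot)$ by a positive factor depending on $x$ leaves $S_E$ unchanged, but it can make $S_D$ empty. We therefore assume only the following.

**(W)** There are $x^*\in C$ and functions $w_1,\dots,w_m:C\to[1,\infty)$, bounded on bounded sets, such that

$$\sum_{i=1}^m w_i(y)\,f_i(y,x_i^*)\le0\quad\forall y\in C. \tag{1.4}$$

We call $x^*$ a *weighted dual solution*. The weights may be discontinuous, and they are not available to the algorithm. Condition (W) holds whenever $S_D\ne\emptyset$. It also holds for several classes of problems in which $S_D$ can be empty (see Sect. 2). We prove three results.

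1. Under (W) and the convexity and norm-continuity conditions $(A_1)$–$(A_3)$ of Sect. 2, a shrinking projection extragradient method converges strongly to a solution (Theorem 4.1). It needs no bound on the weights. Every problem covered by [19, Theorem 5.1] satisfies these assumptions.
2. The boundedness in (W) cannot be dropped. Without it, every deterministic method based on evaluations of the operator fails on some continuous variational inequality on a square (Theorem 5.1).
3. For convex Nash games with bounded strategy sets and bounded subgradients, a second method reaches accuracy $O(N^{-1/2})$ within $N$ iterations (Theorem 6.1). This covers unknown constant weights for any number of players, and point-dependent weights with a known bound for two players. The order is optimal among dimension-free bounds for deterministic methods using the same information (Theorem 6.2).

The dual hypothesis becomes weaker only when $m\ge2$. In that case the first method keeps a growing list of convex sets, and we claim no complexity bound for it.

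Constant weights go back to Rosen [18]. Anagnostides, Farina, Sandholm and Zhang [1] handle constant weights in harmonic games through a change of variables, an idea that we reuse in Sect. 6. The closest condition to (W) that we know is the generalized Minty property of Anagnostides, Panageas, Farina and Sandholm [2]. It concerns Lipschitz variational inequalities in $\mathbb R^n$, and its point-dependent factor is Lipschitz and enters the iteration. The weak Minty condition of [10] is a different relaxation, also studied for Lipschitz operators. The rate $O(N^{-1/2})$ is known for Lipschitz operators with a dual solution [7]; for games this requires smooth costs.

Both of our methods change only one block in the prediction step. The terms of (1.4) belonging to the other blocks then vanish at the current iterate, so this iterate is excluded whatever the weights are. Unilateral deviations were used in a similar way in [6] to relate Minty solutions to Nash equilibria. We also use the projection of a fixed anchor onto nested sets [5, 9, 20] and the linesearch of [17].

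Section 2 contains the assumptions and examples. Section 3 studies a general projection algorithm with branching, and Sect. 4 combines it with an extragradient step. Section 5 treats unbounded weights, and Sect. 6 is devoted to Nash games.

## 2 Preliminaries

We denote by $P_K$ the metric projection onto a nonempty closed convex set $K$, and by $B(x,r)$ the closed ball with center $x$ and radius $r$. If $K'\subset K$ are two such sets, the inequality $\langle x^0-P_Kx^0,P_{K'}x^0-P_Kx^0\rangle\le0$ gives

$$\|P_{K'}x^0-P_Kx^0\|^2\le\|P_{K'}x^0-x^0\|^2-\|P_Kx^0-x^0\|^2. \tag{2.1}$$

From now on the problem has the form (1.3), with $f_i:C\times\mathcal H_i\to\mathbb R$. The point obtained from $x$ by replacing its $i$th block with $y_i$ is written $(y_i,x_{-i})$. The subdifferential of $f_i(x,\cdot)$ at $y_i$ is written $\partial_2f_i(x,y_i)$. We consider the following conditions, for every $i$:

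$(A_1)$ $f_i(x,x_i)=0$ for all $x\in C$;

$(A_2)$ $f_i(x,\cdot)$ is convex and continuous on $\mathcal H_i$ for all $x\in C$;

$(A_3)$ if $x^k\to x$ strongly in $C$, then $f_i(x^k,\cdot)\to f_i(x,\cdot)$ uniformly on bounded sets.

By $(A_1)$, a point $x\in C$ belongs to $S_E$ if and only if $f_i(x,\cdot)\ge0$ on $C_i$ for every $i$.

The joint weak continuity assumed in [19] implies $(A_3)$. Indeed, let $x^k\to x$ and let $\{y^k\}$ be bounded. Along any weakly convergent subsequence of $\{y^k\}$, the values $f(x^k,y^k)$ and $f(x,y^k)$ have the same limit. Hence their difference tends to zero. For a variational inequality, where $f_i(x,y_i)=\langle F_i(x),y_i-x_i\rangle$, conditions $(A_1)$–$(A_3)$ only say that $F$ is norm-continuous.

*Example 1* Suppose that there is $\kappa\ge1$ such that, for all $x,y\in C$, some numbers $w_i\in[1,\kappa]$ satisfy

$$\sum_i w_i\langle F_i(y)-F_i(x),y_i-x_i\rangle\ge0. \tag{2.2}$$

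This is the block form of the $P_*$ property of complementarity theory [13, 15]. Every solution $x^*$ of the variational inequality is then a weighted dual solution, since $\langle F_i(x^*),y_i-x_i^*\rangle\ge0$ for each $i$.

In particular, let $F$ be $L$-Lipschitz and a uniform $P$-function, so that

$$\max_i\langle F_i(y)-F_i(x),y_i-x_i\rangle\ge c\|y-x\|^2$$

for some $c>0$. Then (2.2) holds with weight $1+L/c$ on a maximizing index and weight $1$ on the others. Linear maps given by $P$-matrices are of this type [13].

*Example 2* Let $m=3$, $C=[-1,1]^3$, and

$$F(x)=Mx=(x_1+3x_2,\;x_2+3x_3,\;x_3+3x_1).$$

All principal minors of $M$ are positive. Hence $S_E=\{0\}$, and (W) holds by Example 1. However, $M$ has two eigenvalues with real part $-1/2$. So there is no positive definite matrix $Q$ with $\langle Mx,Qx\rangle\ge0$ near $0$. Dual solutions of a continuous variational inequality are solutions, so $S_D=\emptyset$. For the same reason, no constant weights satisfy (1.4).

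*Example 3* In von Neumann's ratio game, $C_1$ and $C_2$ are simplices and

$$V(x)=\frac{x_1^TAx_2}{x_1^TBx_2},\qquad F=(\nabla_1V,-\nabla_2V),$$

where the matrix $B$ has positive entries. The set $S_D$ can be empty [8]. For a saddle point $x^*$ of $V$, differentiation gives

$$\frac{y_1^TBy_2}{(x_1^*)^TBy_2}\,f_1(y,x_1^*)+\frac{y_1^TBy_2}{y_1^TBx_2^*}\,f_2(y,x_2^*)=V(x_1^*,y_2)-V(y_1,x_2^*)\le0.$$

Both coefficients lie between positive constants. After multiplication by a common constant, they are weights satisfying (W).

For $x\in C$, define $y(x)\in C$ by

$$y_i(x)=\arg\min_{u\in C_i}\Big\{f_i(x,u)+\tfrac12\|u-x_i\|^2\Big\}.$$

The following facts will be needed in Sect. 4.

**Proposition 2.1** *Assume $(A_1)$–$(A_3)$.*

(i) *For all $x\in C$ and all $i$, $f_i(x,y_i(x))\le-\|y_i(x)-x_i\|^2$. If $y(x)=x$, then $x\in S_E$.*

(ii) *The map $y(\cdot)$ is norm-continuous on $C$.*

(iii) *If $z^k\to z$ strongly in $C$ and $g_i^k\in\partial_2f_i(z^k,z_i^k)$, then $\{g_i^k\}$ is bounded.*

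*Proof* (i) The optimality condition for $y_i(x)$ is

$$f_i(x,u)\ge f_i(x,y_i(x))+\langle x_i-y_i(x),u-y_i(x)\rangle\quad\forall u\in C_i.$$

Taking $u=x_i$ gives the first claim. If $y(x)=x$, the right-hand side is zero, which gives the second.

(ii) Let $x^k\to x$. Let $\varphi_k$ and $\varphi$ be the objective functions defining $y_i(x^k)$ and $\bar u=y_i(x)$. Fix $\varepsilon>0$. By strong convexity, $\varphi(u)\ge\varphi(\bar u)+\varepsilon^2/2$ for all $u\in C_i$ with $\|u-\bar u\|=\varepsilon$. Since $\varphi_k\to\varphi$ uniformly on bounded sets, for large $k$ we have $\varphi_k(u)>\varphi_k(\bar u)$ at all these points. Convexity of $\varphi_k$ then forces $\|y_i(x^k)-\bar u\|<\varepsilon$.

(iii) Choose $\delta>0$ such that $f_i(z,\cdot)\le1$ on $B(z_i,2\delta)$. For large $k$, we have $f_i(z^k,\cdot)\le2$ on $B(z_i^k,\delta)$. The subgradient inequality and $(A_1)$ give $\|g_i^k\|\le2/\delta$. □

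## 3 A general algorithm

With unknown weights, inequality (1.4) places $x^*$ in a union of half-spaces. We therefore keep a list of convex sets, as in branch-and-bound methods. The list must be processed in an order that makes the whole sequence of iterates converge.

Fix $x^0\in C$ and $\rho>0$. A *cell* is a nonempty closed convex set $K\subset C$ such that

$$v(K):=\|P_Kx^0-x^0\|^2\le\rho^2.$$

**General Algorithm**

Step 0 Let the list consist of the single cell $C$, with rank $0$. Set $k=0$.

Step 1 If the list is empty, stop. Otherwise remove from it a cell $K_k$ of largest rank, and set $x^k=P_{K_k}x^0$.

Step 2 Choose finitely many closed half-spaces, none of which contains $x^k$.

Step 3 For each chosen half-space $H$ such that $K'=K_k\cap H$ is a cell, add $K'$ to the list with rank

$$\min\big\{l\in\{0,1,2,\dots\}:\ \lfloor2^lv(K')\rfloor>\lfloor2^lv(K_k)\rfloor\big\}. \tag{3.1}$$

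Step 4 Increase $k$ by one and return to Step 1.

The rank is finite, because $x^k\notin K'$ and (2.1) imply $v(K')>v(K_k)$. We call $K'$ a *child* of $K_k$. Cells added separately are regarded as distinct, so the cells form a tree with root $C$.

The inequality in (3.1) says that the interval $(v(K_k),v(K')]$ contains a multiple of $2^{-l}$. It therefore persists when $l$ increases. Thus, for a child $K'$ of $K$,

$$\operatorname{rank}K'\le l\iff\lfloor2^lv(K')\rfloor>\lfloor2^lv(K)\rfloor. \tag{3.2}$$

**Proposition 3.1** *Let $p\in C\cap B(x^0,\rho)$. If at each iteration $p$ belongs to one of the chosen half-spaces, then the algorithm does not stop.*

*Proof* Initially the list has a cell containing $p$. Whenever such a cell is removed, its intersection with one of the half-spaces contains $p$. This intersection is a cell and is added to the list. □

The next proof is a finiteness argument on trees, in the spirit of König's lemma and of the low basis theorem [14].

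**Proposition 3.2** *Suppose that the algorithm does not stop. For every integer $l\ge0$ there is an index $k_l$ such that*

$$\|x^k-x^{k_l}\|^2<2^{-l}\quad\forall k\ge k_l.$$

*Proof* Call a cell *coarse* if its rank is at most $l$, and *fine* otherwise. The root is coarse. Divide the iterations into phases, starting a new phase whenever a coarse cell is selected.

When a coarse cell $K$ is selected, the list contains no fine cell. Hence every other cell selected in that phase was created during the phase. By induction, it descends from $K$ through fine cells only. By (3.2), every cell $K_k$ selected in the phase of $K$ satisfies

$$K_k\subset K,\qquad\lfloor2^lv(K_k)\rfloor=\lfloor2^lv(K)\rfloor. \tag{3.3}$$

Suppose that there are infinitely many phases. Then each phase is finite and creates finitely many cells. Define the *generation* of a cell as the number of coarse cells on the path from the root to it, both ends included. All cells selected in one phase have the same generation. So a coarse cell of generation $n+1$ is created in the phase of a coarse cell of generation $n$. The root is the only coarse cell of generation $1$. By induction, every generation contains finitely many coarse cells.

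Along a path from the root, the integer $\lfloor2^lv\rfloor$ is nondecreasing and at most $2^l\rho^2$. By (3.2), it increases at every coarse cell other than the root. There are thus at most $1+2^l\rho^2$ generations. This leaves only finitely many coarse cells, a contradiction.

Consequently there is a last phase. Let $k_l$ be its first iteration. For $k\ge k_l$, relations (2.1) and (3.3) give

$$\|x^k-x^{k_l}\|^2\le v(K_k)-v(K_{k_l})<2^{-l}.$$

□

**Theorem 3.1** *If the General Algorithm does not stop, then $\{x^k\}$ converges strongly to a point of $C$. Moreover, there are indices $k(n)\to\infty$ and half-spaces $H^n$, chosen at iteration $k(n)$, such that $\operatorname{dist}(x^{k(n)},H^n)\to0$.*

*Proof* The sequence is Cauchy by Proposition 3.2. For $n\ge1$, write $K_n=K_{k(n)}\cap H^n$, where $K_{k(n)}$ is the parent of $K_n$. Each cell has finitely many children, so $k(n)\to\infty$. Since $x^n\in H^n$,

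$$\operatorname{dist}(x^{k(n)},H^n)\le\|x^{k(n)}-x^n\|\to0.$$

□

## 4 A convergent extragradient algorithm

In this section we assume $(A_1)$–$(A_3)$ and (W), and we specify the half-spaces. Neither $\|x^*-x^0\|$ nor a bound on the weights is known, so the algorithm tries successive guesses for them. Fix an enumeration $(\rho_\nu,\kappa_\nu)$, $\nu\ge0$, of all pairs of positive integers.

**Algorithm 1**

Step 0 Choose $x^0\in C$. Set $k=0$ and $\nu=0$.

Step 1 Set $(\rho,\kappa)=(\rho_\nu,\kappa_\nu)$. Let the list consist of $C$, with rank $0$.

Step 2 If the list is empty, increase $\nu$ by one and return to Step 1. Otherwise remove a cell $K_k$ of largest rank, and set $x^k=P_{K_k}x^0$.

Step 3 Compute $y^k=y(x^k)$. If $y^k=x^k$, stop. Otherwise choose $i=i_k$ maximizing $\|y_i^k-x_i^k\|$, and denote the maximum by $r_k$.

Step 4 Put $z^k(\alpha)=(x_i^k+\alpha(y_i^k-x_i^k),\,x_{-i}^k)$. Let $\alpha_k$ be the largest $\alpha\in\{\frac12,\frac14,\dots\}$ such that

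$$\alpha r_k\le1\quad\text{and}\quad f_i(z^k(\alpha),y_i^k)\le-\tfrac12r_k^2. \tag{4.1}$$

Set $z^k=z^k(\alpha_k)$.

Step 5 For $j=1,\dots,m$, take $g_j^k\in\partial_2f_j(z^k,z_j^k)$ and put $\ell_j^k(p)=\langle g_j^k,p_j-z_j^k\rangle$. Define

$$H_{k,i}=\{p:\ell_i^k(p)\le0\},\qquad H_{k,j}=\{p:\ell_i^k(p)+\kappa\,\ell_j^k(p)\le0\}\quad(j\ne i).$$

Step 6 Add to the list those sets $K_k\cap H_{k,j}$ that are cells, with the ranks (3.1). Increase $k$ by one and return to Step 2.

An iteration consists of one separable strongly convex program, one linesearch, and $m$ convex projection problems. We first check that the half-spaces exclude the current iterate.

**Proposition 4.1** *The linesearch in Step 4 is finite. With $g^k=(g_1^k,\dots,g_m^k)$, we have $g_{i_k}^k\neq0$ and*

$$\operatorname{dist}(x^k,H_{k,j})\ge\frac{\alpha_kr_k^2}{2\kappa\|g^k\|}>0,\qquad j=1,\dots,m. \tag{4.2}$$

*Proof* As $\alpha\to0$, condition $(A_3)$ and Proposition 2.1(i) give

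$$f_i(z^k(\alpha),y_i^k)\to f_i(x^k,y_i^k)\le-r_k^2.$$

So (4.1) holds for small $\alpha$. The subgradient inequality then yields

$$\langle g_i^k,z_i^k-y_i^k\rangle\ge-f_i(z^k,y_i^k)\ge\tfrac12r_k^2.$$

Since $x_i^k-z_i^k=\frac{\alpha_k}{1-\alpha_k}(z_i^k-y_i^k)$, we obtain $\ell_i^k(x^k)\ge\alpha_kr_k^2/2$. For $j\ne i$ we have $z_j^k=x_j^k$, and hence $\ell_j^k(x^k)=0$.

Thus the affine function defining any $H_{k,j}$ has value at least $\alpha_kr_k^2/2$ at $x^k$. Its gradient has $i$th block $g_i^k\ne0$ and norm at most $\kappa\|g^k\|$. This proves (4.2). □

As long as $\nu$ is unchanged, Algorithm 1 is therefore an instance of the General Algorithm.

**Proposition 4.2** *The index $\nu$ is increased only finitely many times.*

*Proof* Let $x^*$ and $w_j$ be as in (W). Choose positive integers $\rho\ge\|x^*-x^0\|$ and $\kappa$ such that

$$\sum_jw_j\le\kappa\quad\text{on }C\cap B(x^0,\rho+1).$$

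It suffices to show that, if the algorithm reaches this pair, it never finds the list empty afterwards. By Proposition 3.1, we need only check that $x^*\in\bigcup_jH_{k,j}$ at each iteration performed with this pair.

Write $a_j=\ell_j^k(x^*)$ and $w_j=w_j(z^k)$. By (4.1), $\|z^k-x^0\|\le\rho+1$, so $\sum_jw_j\le\kappa$. The subgradient inequality gives $a_j\le f_j(z^k,x_j^*)$. Hence (1.4) implies

$$\sum_jw_ja_j\le0. \tag{4.3}$$

If $a_i\le0$, then $x^*\in H_{k,i}$. Otherwise (4.3) forces $m\ge2$ and $a_j<0$, where $j$ minimizes $a_j$ over the indices different from $i$. Then

$$a_i\le w_ia_i\le-\sum_{j'\ne i}w_{j'}a_{j'}\le-\kappa a_j,$$

which means that $x^*\in H_{k,j}$. □

We can now prove the main result.

**Theorem 4.1** *Let $EP(f,C)$ have the form (1.3), and assume $(A_1)$–$(A_3)$ and (W). Then Algorithm 1 either stops at a solution or generates a sequence $\{x^k\}$ that converges strongly to a solution.*

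*Proof* A stop in Step 3 gives a solution, by Proposition 2.1(i). Suppose that the sequence is infinite. By Proposition 4.2, the pair $(\rho,\kappa)$ is eventually fixed, and Theorem 3.1 applies to the remaining iterations. Thus $x^k\to\bar x\in C$. By Proposition 2.1(ii),

$$y^k\to\bar y:=y(\bar x),\qquad r_k\to\bar r:=\max_j\|\bar y_j-\bar x_j\|.$$

Take a subsequence of the indices $k(n)$ of Theorem 3.1 along which $i_k=i$ is constant and $\alpha_k$ converges. All limits below are taken along this subsequence. We have $\bar r=\|\bar y_i-\bar x_i\|$. The points $z^k$ converge strongly, so $\{g^k\}$ is bounded by Proposition 2.1(iii). Theorem 3.1 and (4.2) now give

$$\alpha_kr_k^2\to0.$$

Assume that $\bar r>0$. Then $\alpha_k\to0$. For large $k$, the trial value $2\alpha_k$ is at most $1/2$ and satisfies the first inequality in (4.1). It must therefore violate the second:

$$f_i(z^k(2\alpha_k),y_i^k)>-\tfrac12r_k^2.$$

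Here $z^k(2\alpha_k)\to\bar x$ and $y_i^k\to\bar y_i$. Conditions $(A_2)$ and $(A_3)$ give $f_i(\bar x,\bar y_i)\ge-\bar r^2/2$. But Proposition 2.1(i) gives $f_i(\bar x,\bar y_i)\le-\bar r^2$, a contradiction.

Hence $\bar r=0$. So $y(\bar x)=\bar x$, and $\bar x\in S_E$. □

**Corollary 4.1** *Let $F:C\to\mathcal H$ be norm-continuous and satisfy the $P_*$ condition (2.2). If the variational inequality has a solution, then Algorithm 1 stops at a solution or converges strongly to one.*

*Proof* Combine Example 1 with Theorem 4.1. □

*Remark 4.1* Under the hypotheses of [19, Theorem 5.1], Theorem 4.1 applies with $m=1$ and $w_1\equiv1$. The list then has at most one cell. Apart from finitely many restarts, the method is a shrinking projection method with a fixed anchor, of the kind studied in [9].

*Remark 4.2* Condition (W) was used only to obtain (4.3). It is therefore enough that the weighted inequality hold for the linearizations $\langle g_j,x_j^*-z_j\rangle$, where $z\in C$ and $g_j\in\partial_2f_j(z,z_j)$.

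## 5 Unbounded weights

We now show that the boundedness in (W) is needed by every deterministic method, and not just by Algorithm 1.

Let $C=[-1,1]^2$, with two scalar blocks, and consider variational inequalities with continuous $F:\mathbb R^2\to\mathbb R^2$. A *deterministic method* evaluates $F$ at one point per step and then returns an iterate. The evaluation points and iterates may be arbitrary functions of the values obtained so far. A method that stops is regarded as repeating its last step. Note that the value $F(u)$ determines the whole function $f(u,\cdot)$.

The proof combines a resisting oracle [16] with an oscillation argument similar to that of Bakushinskii [3].

**Theorem 5.1** *For every deterministic method there is a continuous map $F$ with the following properties:*

(i) *the variational inequality on $[-1,1]^2$ has a solution $x^*$ satisfying (1.4) for some functions $w_1,w_2:C\to[1,\infty)$;*

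(ii) *the iterates of the method do not converge to a solution.*

*Proof* Let $\mathcal T$ be the class of maps

$$F(s,t)=(a(t),b(t)),$$

where $a$ and $b$ are continuous, and $b$ is strictly increasing with a zero $t^*\in(-1,1)$. The solutions are the points $x^*=(s^*,t^*)$ where $s^*$ minimizes $s\mapsto a(t^*)s$ on $[-1,1]$.

Every map in $\mathcal T$ satisfies (i). Indeed, let $y=(s,t)\in C$. If $t\ne t^*$, then $f_2(y,x_2^*)=b(t)(t^*-t)<0$, so (1.4) holds with $w_1(y)=1$ and $w_2(y)$ large. If $t=t^*$, both terms in (1.4) are nonpositive.

Suppose that a method converges to a solution for every map in $\mathcal T$. We answer its queries while maintaining:

- an open interval $I=(\alpha,\beta)$ containing no second coordinate of an earlier query;
- a continuous function $a$ on $\mathbb R$, equal to a constant $c\ne0$ on $I$;
- a continuous strictly increasing function $b$ on $\mathbb R\setminus I$, with $b(\alpha)<0<b(\beta)$.

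Initially $I=(-1,1)$, $a\equiv1$, and $b(t)=t$ outside $I$.

To *shrink* $I$ means to replace it by an interval $(\alpha',\beta')$ of at most half its length, with $\alpha<\alpha'<\beta'<\beta$. In doing so, we extend $b$ affinely to $[\alpha,\alpha']$ and $[\beta',\beta]$, with

$$b(\alpha')=b(\alpha)/2,\qquad b(\beta')=b(\beta)/2.$$

After infinitely many such operations, the intervals have a single common point $t^*$. Setting $b(t^*)=0$ then makes $b$ continuous and strictly increasing on $\mathbb R$.

At a query $(s,t)$, shrink $I$ so that it excludes $t$, and answer $(a(t),b(t))$. If this continued forever, all answers would come from a map in $\mathcal T$ with the unique solution $(-\operatorname{sign}c,t^*)$. So, after finitely many further queries, the method returns an iterate whose first coordinate is within $1/2$ of $-\operatorname{sign}c$.

At that moment, redefine $a$ on $I$. Give it the value $-c/2$ on the middle third, and interpolate affinely on the outer thirds. Then shrink $I$ to its middle third. No earlier answer changes, and $a$ changes by at most $3|c|/2$. Repeat the procedure with the constant $-c/2$, and continue indefinitely.

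The successive functions $a$ converge uniformly. We thus obtain a map in $\mathcal T$ that agrees with every answer. For this map, the first coordinates of the iterates are at most $-1/2$ infinitely often, and at least $1/2$ infinitely often. This contradicts the assumed convergence. □

*Remark 5.1* Each map in $\mathcal T$ is a $P_0$-function: for $x\ne y$, some index $i$ satisfies $x_i\ne y_i$ and $(F_i(x)-F_i(y))(x_i-y_i)\ge0$. Hence no deterministic method extends Corollary 4.1 to all continuous $P_0$-functions.

## 6 Nash games

In this section player $i$ minimizes a cost $\theta_i(\cdot,x_{-i})$ over $C_i$, and

$$f_i(x,y_i)=\theta_i(y_i,x_{-i})-\theta_i(x).$$

We make the following assumptions, with constants $D,G>0$:

$(G_1)$ each $C_i$ has diameter at most $D$, and $\theta_i(\cdot,x_{-i})$ is convex and continuous on $\mathcal H_i$ for every $x\in C$;

$(G_2)$ $\|(g_1,\dots,g_m)\|\le G$ whenever $x,z\in C$ and $g_j\in\partial_2f_j(z,x_j)$ for all $j$.

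Condition $(A_3)$ is not assumed, so a cost may be discontinuous in the rivals' strategies. Best responses exist by $(G_1)$. Put

$$e_i(x)=\theta_i(x)-\min_{y_i\in C_i}\theta_i(y_i,x_{-i}),\qquad e(x)=\max_ie_i(x).$$

A point $x\in C$ is an $\varepsilon$-equilibrium if $e(x)\le\varepsilon$. It belongs to $S_E$ exactly when $e(x)=0$.

For games, a dual inequality is needed only at points where some player uses a best response. Given $\kappa\ge1$, consider the following condition.

**$(B_\kappa)$** There are $x^*\in C$ and constants $\omega_1,\dots,\omega_m\ge1$ such that

$$\omega_if_i(z,x_i^*)+\kappa\sum_{j\ne i}\omega_jf_j(z,x_j^*)\le0$$

for every $i$ and every $z\in C$ with $e_i(z)=0$.

**Proposition 6.1** (i) *If (W) holds with constant weights, in particular if $S_D\ne\emptyset$, then $(B_1)$ holds with $\omega_j=w_j$.*

(ii) *If $m=2$ and (W) holds with weights in $[1,\kappa]$, then $(B_\kappa)$ holds with $\omega_1=\omega_2=1$.*

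*Proof* Part (i) is immediate. For (ii), let $e_i(z)=0$ and let $j$ be the other player. Then $f_i(z,x_i^*)\ge0$, and (1.4) forces $f_j(z,x_j^*)\le0$. Hence

$$f_i(z,x_i^*)+\kappa f_j(z,x_j^*)\le w_i(z)f_i(z,x_i^*)+w_j(z)f_j(z,x_j^*)\le0.$$

□

Following the idea of [1], we treat the unknown constants $\omega_j$ as additional variables. Equip $\mathbb R^m\times\mathcal H$ with the Hilbert norm given by $\|(\lambda,u)\|^2=D^2\|\lambda\|^2+\|u\|^2$. For $x^0\in C$, the set

$$\widehat C=\{(\lambda,u):\ \lambda_j\ge1,\ x_j^0+u_j/\lambda_j\in C_j\ \text{for all }j\}$$

is closed and convex.

**Algorithm 2**

Step 0 Choose $x^0\in C$ and $\kappa\ge1$. Set $\xi^0=((1,\dots,1),0)$, $K_0=\widehat C$, and $k=0$.

Step 1 Write $\xi^k=(\lambda^k,u^k)$, and set $x_j^k=x_j^0+u_j^k/\lambda_j^k$ for all $j$. If $e(x^k)=0$, stop.

Step 2 Choose $i$ with $e_i(x^k)=e(x^k)$, and a best response $y_i^k$ to $x_{-i}^k$. Set $z^k=(y_i^k,x_{-i}^k)$.

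Step 3 Take $g_j^k\in\partial_2f_j(z^k,x_j^k)$ for all $j$. With $c_i=1$ and $c_j=\kappa$ for $j\ne i$, define

$$\Lambda_k(\lambda,u)=\lambda_i\,e(x^k)+\sum_jc_j\langle g_j^k,\;u_j-\lambda_j(x_j^k-x_j^0)\rangle.$$

Step 4 Set $K_{k+1}=K_k\cap\{\Lambda_k\le0\}$ and $\xi^{k+1}=P_{K_{k+1}}\xi^0$. Increase $k$ by one and return to Step 1.

**Proposition 6.2** *Assume $(G_1)$, $(G_2)$ and $(B_\kappa)$. Let $\xi^*=(\omega,u^*)$, where $u_j^*=\omega_j(x_j^*-x_j^0)$. Then $\xi^*$ belongs to every $K_k$, so the algorithm is well defined. Moreover,*

$$e(x^k)\le\sqrt5\,\kappa G\,\|\xi^{k+1}-\xi^k\|. \tag{6.1}$$

*Proof* Clearly $\xi^*\in\widehat C$. The points $z^k$ and $x^k$ differ only in block $i$, so

$$f_i(z^k,x_i^k)=\theta_i(x^k)-\theta_i(z^k)=e(x^k),\qquad f_j(z^k,x_j^k)=0\quad(j\ne i).$$

Also $e_i(z^k)=0$. The subgradient inequality and $(B_\kappa)$ give

$$\Lambda_k(\xi^*)=\sum_jc_j\omega_j\big[f_j(z^k,x_j^k)+\langle g_j^k,x_j^*-x_j^k\rangle\big]\le\sum_jc_j\omega_jf_j(z^k,x_j^*)\le0.$$

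Hence $\xi^*\in K_k$ for all $k$.

Next, $e(x^k)\le\langle g_i^k,x_i^k-y_i^k\rangle\le D\|g_i^k\|$. So the coefficient of $\lambda_j$ in the linear functional $\Lambda_k$ has absolute value at most $2\kappa D\|g_j^k\|$. The coefficient of $u_j$ has norm at most $\kappa\|g_j^k\|$. By $(G_2)$, the norm of $\Lambda_k$ is at most $\sqrt5\,\kappa G$.

Finally, $\Lambda_k(\xi^k)=\lambda_i^ke(x^k)\ge e(x^k)$ and $\Lambda_k(\xi^{k+1})\le0$. Subtracting proves (6.1). □

**Theorem 6.1** *Assume $(G_1)$, $(G_2)$ and $(B_\kappa)$, where $\kappa$ is the parameter of Algorithm 2. Put*

$$R^2=\sum_j\big[D^2(\omega_j-1)^2+\omega_j^2\|x_j^*-x_j^0\|^2\big].$$

*Either the algorithm stops at a Nash equilibrium, or $\{x^k\}$ converges strongly to some $\bar x\in C$ and*

$$\sum_{k=0}^\infty e(x^k)^2\le5\kappa^2G^2R^2,\qquad\min_{0\le k<N}e(x^k)\le\kappa GR\sqrt{5/N}\quad\forall N\ge1.$$

*If, in addition, every function $f_i(\cdot,y_i)$ with $y_i\in C_i$ is upper semicontinuous on $C$ for the norm topology, then $\bar x$ is a Nash equilibrium.*

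*Proof* Suppose that the algorithm does not stop, and let $v_k=\|\xi^k-\xi^0\|^2$. The sets $K_k$ decrease and contain $\xi^*$. Hence $\{v_k\}$ is nondecreasing and bounded by $\|\xi^*-\xi^0\|^2=R^2$. By (2.1),

$$\|\xi^n-\xi^k\|^2\le v_n-v_k\quad\text{for }n\ge k.$$

So $\{\xi^k\}$ converges strongly. Since $\lambda_j^k\ge1$, so does $\{x^k\}$. Taking $n=k+1$, using (6.1), and summing over $k$ gives the first estimate. The second follows from the first.

Finally, $f_i(x^k,y_i)\ge-e(x^k)$ for all $y_i\in C_i$, and $e(x^k)\to0$. Upper semicontinuity gives $f_i(\bar x,y_i)\ge0$. □

When $S_D\ne\emptyset$, we may take $\kappa=1$ and $R=\operatorname{dist}(x^0,S_D)$. We show that the bound is then optimal up to an absolute constant.

Allow a method to obtain, in one *query* at a point $u$, the entire functions $\theta_i(\cdot,u_{-i})$ for all $i$. An iteration of Algorithm 2 uses two queries, at $x^k$ and at $z^k$. The proof uses the resisting-oracle technique of [16].

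**Theorem 6.2** *Let $G,R>0$ and $N\ge1$. Put $n=2N+1$, $a=R/\sqrt{2n}$, $C_1=C_2=[-a,a]^n$, and $x^0=0$. Consider any deterministic method that makes $N$ queries and returns a point $x\in C$. There is a two-player game with jointly Lipschitz costs that satisfies $(G_1)$ and $(G_2)$, has a dual solution at distance $R$ from $x^0$, and for which*

$$e(x)\ge\frac{GR}{4\sqrt{2N+1}}.$$

*Proof* Write $q(j)$ for the $j$th coordinate of $q\in\mathbb R^n$, and $t_+=\max\{t,0\}$. Given $\sigma\in\{-1,1\}^n$, set $b_1(q)=0$ and

$$b_j(q)=\min\Big\{2a,\ \max_{l<j}\big(2a-4\sigma_lq(l)\big)_+\Big\},\qquad j=2,\dots,n.$$

Define

$$I_j(q)=\{t\in\mathbb R:\ a-b_j(q)\le\sigma_jt\le a\},\qquad d(p,q)=\max_j\operatorname{dist}(p(j),I_j(q)).$$

The function $d$ is convex and $1$-Lipschitz in $p$, and $4$-Lipschitz in $q$. Also $d(a\sigma,q)=0$ for every $q$. Consider the costs

$$\theta_1(x)=\frac G{\sqrt2}\,d(x_1,x_2),\qquad\theta_2(x)=\frac G{\sqrt2}\,d(x_2,x_1).$$

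They satisfy $(G_1)$ and $(G_2)$, and $e_i=\theta_i$ on $C$. The point $x^*=(a\sigma,a\sigma)$ has norm $R$. It is a dual solution, because $f_i(z,x_i^*)=-\theta_i(z)\le0$.

If $\sigma_lq(l)\le0$, then $I_j(q)=[-a,a]$ for all $j>l$. In that case the function $d(\cdot,q)$ is determined by $q$ and $\sigma_1,\dots,\sigma_l$. We can therefore choose the signs while the method runs. At its $k$th query $u=(u_1,u_2)$, choose $\sigma_{2k-1}$ and $\sigma_{2k}$ so that

$$\sigma_{2k-1}u_1(2k-1)\le0,\qquad\sigma_{2k}u_2(2k)\le0.$$

The answer does not depend on later signs. When the method returns $x$, choose the last sign so that $\sigma_nx_1(n)\le0$.

Suppose that $d(x_1,x_2)<a/2$ and $d(x_2,x_1)<a/2$. We claim that $\sigma_jx_1(j)>a/2$ and $\sigma_jx_2(j)>a/2$ for all $j$. If this holds for all indices smaller than $j$, then $b_j(x_1)=b_j(x_2)=0$. Hence $I_j(x_1)=I_j(x_2)=\{a\sigma_j\}$, and the claim follows for $j$. For $j=n$, the claim contradicts the choice of $\sigma_n$.

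Therefore $e(x)\ge Ga/(2\sqrt2)=GR/(4\sqrt n)$. □

## 7 Conclusion

For equilibrium problems of the form (1.3) satisfying $(A_1)$–$(A_3)$, a weighted dual solution is enough for strong convergence. The weights may be unknown and point-dependent, but their boundedness on bounded sets cannot be omitted for deterministic methods. For games satisfying $(G_1)$, $(G_2)$ and $(B_\kappa)$, best responses remove the need for branching and give the dimension-free order $N^{-1/2}$, which is optimal for deterministic methods.

Two questions remain open. We do not know whether (W) allows a polynomial dimension-free complexity bound for general Lipschitz problems with two blocks, or for games with three players. We also do not know whether the dependence on $\kappa$ and $\omega$ in Theorem 6.1 is optimal.
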